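\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\dd}{\mathrm{d}}

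\begin{document}
\title{\bf Flooding of spectral holes for deformed GinUEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study large deviations of outliers in the $N\times N$ deformed complex Ginibre ensemble at a fixed time $\tau$. The mean matrix is normal, and all its eigenvalues approach the compact support of their limiting law $\nu$. We determine the joint rate function of any finite number of outliers and show that it saturates in every hole $\Omega$ of the limiting spectrum. As $k\to\infty$, the rate for finding $k$ eigenvalues in a fixed open set compactly contained in $\Omega$ increases to the finite number
\[
\frac1\pi\int_\Omega\Big(\frac1\tau-\int\frac{\dd\nu(a)}{|a-z|^2}\Big)\dd^2z .
\]
If the hole is regular, this number is the exact rate whenever $1\ll k\ll\sqrt N$. For $k\gg\sqrt N$ the probability is superexponentially small.
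\end{abstract}

\section{Introduction and main results}

\subsection{Introduction}

We work with the following ensemble.

\begin{definition}
Fix $\tau>0$ and an $N\times N$ complex matrix $X_0$. The deformed complex Ginibre ensemble $\mathrm{GinUE}_N(X_0)$ is the law of $X=X_0+\sqrt{\tau/N}\,G$, where $G$ has independent standard complex Gaussian entries, $\E|G_{ij}|^2=1$.
\end{definition}

The model describes how the spectrum of a large matrix responds to noise. For a normal mean its typical behaviour is well understood. The limiting spectrum is described in \cite{BPD,BC16}. The local statistics are those of the Ginibre ensemble in the bulk \cite{Zh,MO} and at regular edge points \cite{LZ24,CCEJ}, while a different process appears at critical edge points \cite{LZ23,CEJ}. At regular points, therefore, the eigenvalues look locally like a two-dimensional Coulomb gas.

Less is known outside the limiting spectrum, where an eigenvalue is an exponentially rare event. Large deviations of the extreme eigenvalue have been obtained for the Ginibre and elliptic ensembles \cite{XZ,BLO} and for i.i.d.\ sub-Gaussian matrices \cite{Han}. An exact one-point formula for the deformed ensemble is given in \cite{Fy}. Bousseyroux and Potters \cite{BP} use the Coulomb gas analogy to conjecture the cost of one outlier in general invariant ensembles. The same analogy predicts that every further outlier has to be paid for. Indeed, for a determinantal process with a Hermitian kernel, Hadamard's inequality bounds the $k$-point function by a product of one-point functions.

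Our goal is to find the joint cost of several outliers, and we show that this prediction fails. Suppose that the limiting spectrum has a hole. Then there is a finite price for which one can have any fixed number of eigenvalues anywhere in the hole. This price is an explicit integral over the hole. For a regular hole it pays for $o(\sqrt N)$ eigenvalues, and it makes the resolvent large throughout the hole. We call this \emph{flooding}.

The closest earlier observation that we know is due to Bordenave and Capitaine \cite[Section 1.5]{BC16}. They show that for certain non-normal means, such as a Jordan block, a hole \emph{typically} contains outliers, which converge to the zeros of a Gaussian analytic function. In our setting the hole is typically empty, and the noise itself has to create the non-normality. It turns out that an optimal way to do so is to imitate multiplication by $z$ on the Hardy space of the hole.

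\subsection{Main results}

Throughout, $\tau$ is fixed and $X_0$ is normal, with eigenvalues $a_1,\dots,a_N$ that may depend on $N$. We assume that, for a compactly supported probability measure $\nu$,
\begin{equation}\label{ass}
\nu_N:=\frac1N\sum_{j=1}^N\delta_{a_j}\to\nu\ \text{ weakly},\qquad \max_j\dist(a_j,\supp\nu)\to0 .
\end{equation}
This includes the block means of \cite{Zh}, without their finite rank part. Put
\[
P_{00}(z)=\int\frac{\dd\nu(a)}{|a-z|^2},\qquad \cO=\Big\{z\notin\supp\nu:\ P_{00}(z)<\frac1\tau\Big\}.
\]
The open set $\cO$ is the complement of the limiting spectrum, and its compact subsets typically contain no eigenvalue \cite[Proposition 1.2, Theorem 1.4]{BC16}. A \emph{hole} is a bounded connected component of $\cO$. A hole $\Omega$ is \emph{regular} if $\overline\Omega\cap\supp\nu=\emptyset$ and $\nabla P_{00}\ne0$ on $\partial\Omega$.

For a Borel set $B$ that is contained in $\cO$, or has compact closure disjoint from $\supp\nu$, define
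\begin{equation}\label{S}
\cS(B)=\frac1\pi\int_B\Big(\frac1\tau-P_{00}(z)\Big)\dd^2z .
\end{equation}
Thus $\cS(\Omega)$ is finite for a hole and infinite for the unbounded component of $\cO$. Let $\cN(D)$ be the number of eigenvalues of $X$ in $D$.

\begin{theorem}\label{thm:flood}
Assume \eqref{ass}. Let $\Omega$ be a connected component of $\cO$, and let $D$ be a non-empty open set with compact closure in $\Omega$.
\begin{enumerate}
\item[(i)] For each fixed $k\ge1$ the limit $I_k(D)=-\lim_{N\to\infty}N^{-1}\log\Prob(\cN(D)\ge k)$ exists, and
\[
I_k(D)\uparrow\cS(\Omega)\qquad\text{as }k\to\infty .
\]
\item[(ii)] If $\Omega$ is a regular hole, $k_N\to\infty$ and $k_N=o(\sqrt N)$, then
\[
\lim_{N\to\infty}\frac1N\log\Prob\big(\cN(D)\ge k_N\big)=-\cS(\Omega).
\]
Moreover, for every compact $K\subset\Omega$ there is $c>0$ such that
\[
\Prob\Big(\|(X-w)^{-1}\|\ge e^{ck_N}\text{ for all }w\in K\ \Big|\ \cN(D)\ge k_N\Big)\to1 .
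\]
\item[(iii)] If $k_N/\sqrt N\to\infty$, then $N^{-1}\log\Prob(\cN(D)\ge k_N)\to-\infty$.
\end{enumerate}
\end{theorem}

The limit $\cS(\Omega)$ does not depend on $D$. It is the same for a tiny disc next to the edge as for a set that nearly fills the hole.

We next describe the rate function for finitely many outliers. Let $M$ be an $n\times n$ matrix with no eigenvalue in $\supp\nu$, and put $Q_M(a)=(a-M)(a-M)^*$. A Hermitian matrix $H$ is \emph{admissible} if $Q_M(a)+H>0$ for all $a\in\supp\nu$. Define
\begin{equation}\label{J}
F(M,H)=\int\log\frac{\det(Q_M(a)+H)}{\det Q_M(a)}\,\dd\nu(a)-\frac1\tau\Tr H,\qquad J(M)=\sup_{H\text{ admissible}}F(M,H),
\end{equation}
and, for $\bz=(z_1,\dots,z_n)\in\cO^n$,
\[
I(\bz)=\inf\{J(M):\ M\text{ is }n\times n\text{ with eigenvalues }z_1,\dots,z_n\}.
\]
Let $R_N^{(n)}$ be the $n$-point correlation function of the eigenvalues $\lambda_j$ of $X$, and let $\Delta(\bz)=\prod_{i<j}(z_i-z_j)$.

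\begin{theorem}\label{thm:ldp}
Assume \eqref{ass} and fix $n$. The function $I$ is continuous on $\cO^n$, and uniformly on compact subsets of $\cO^n$,
\[
R_N^{(n)}(\bz)=|\Delta(\bz)|^2\exp\big\{-N\big(I(\bz)+o(1)\big)\big\}.
\]
For non-empty open sets $D_1,\dots,D_n$ with compact closures in $\cO$,
\[
\lim_{N\to\infty}\frac1N\log\Prob\big(\lambda_{j_1}\in D_1,\dots,\lambda_{j_n}\in D_n\text{ for some distinct }j_1,\dots,j_n\big)=-\inf_{D_1\times\dots\times D_n}I .
\]
\end{theorem}

Write $\D(z,r)$ for an open disc. If $r<\dist(z,\supp\nu)$, integration in polar coordinates gives
\begin{equation}\label{Sdisc}
\cS(\D(z,r))=\frac{r^2}\tau+\int\log\Big(1-\frac{r^2}{|a-z|^2}\Big)\dd\nu(a).
\end{equation}
This is strictly concave in $r^2$. For $z\in\cO$, let $r(z)\in(0,\dist(z,\supp\nu)]$ be the radius at which its supremum is attained or approached. If $r(z)<\dist(z,\supp\nu)$, which always holds when $\nu$ has finite support, then $t_0=-r(z)^2$ solves
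\begin{equation}\label{t0}
\int\frac{\tau\,\dd\nu(a)}{|a-z|^2+t_0}=1 ,
\end{equation}
and we put
\[
P_0=\int\frac{(a-z)\,\dd\nu(a)}{(|a-z|^2+t_0)^2},\qquad P_1=\int\frac{\dd\nu(a)}{(|a-z|^2+t_0)^2}.
\]

\begin{theorem}\label{thm:rate}
Let $z,z_1,\dots,z_n\in\cO$.
\begin{enumerate}
\item[(i)] $I(z)=\sup\{\cS(\D(z,r)):0<r<\dist(z,\supp\nu)\}$.
\item[(ii)] If the closed discs $\overline\D(z_i,r_i)$ are pairwise disjoint and avoid $\supp\nu$, then
\[
\sum_{i=1}^n\cS(\D(z_i,r_i))\le I(z_1,\dots,z_n)\le\sum_{i=1}^nI(z_i).
\]
In particular $I(\bz)=\sum_iI(z_i)$ whenever the discs $\D(z_i,r(z_i))$ are pairwise disjoint.
\item[(iii)] If $z_1,\dots,z_n$ lie in one hole $\Omega$, then $I(z_1,\dots,z_n)\le\cS(\Omega)$.
\item[(iv)] If $r(z)<\dist(z,\supp\nu)$ and $t_0P_1+|P_0|^2/P_1<0$, then $I(z,z)<2I(z)$.
\end{enumerate}
\end{theorem}

\begin{remark}
In the bulk, \eqref{t0} has a positive solution, and $\pi^{-1}(t_0P_1+|P_0|^2/P_1)$ is the eigenvalue density \cite{BPD,Zh}. Part (i) continues the bulk saddle point to negative $t_0$, in line with the rule conjectured in \cite{BP} for invariant ensembles. Part (iv) says that two outliers attract each other wherever the continued density is negative.
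\end{remark}

\begin{remark}
Let $\nu$ be uniform on the unit circle and $\tau<1$. Then $P_{00}(z)=1/(1-|z|^2)$ for $|z|<1$, the hole is $\Omega=\D(0,\sqrt{1-\tau})$, and
\[
\cS(\Omega)=\frac1\tau-1+\log\tau=I(0).
\]
By Theorem \ref{thm:ldp}, adding a point cannot decrease $I$. Hence $I(0,z_2,\dots,z_n)=I(0)$ for all $z_2,\dots,z_n\in\Omega$: once there is an eigenvalue at the centre, all the others are free. Holes also occur for means with finitely many eigenvalues. If $\nu$ is uniform on the cube roots of unity, then $P_{00}(z)=1+|z|^2+O(|z|^3)$, so there is a regular hole when $\tau$ is slightly less than $1$.
\end{remark}

\begin{remark}
Our starting formula is taken from \cite{LZ22,MO}. Its analysis for fixed $n$ is a finite rank spherical integral computation in the spirit of \cite{GM}. The main new ingredient is Lemma \ref{lem:disc}. Gustafsson and Putinar attach to a quadrature domain, such as a union of disjoint discs, one particular matrix that gives a determinantal equation for its boundary; see \cite{GP}. We need such an equation for \emph{every} matrix with the right eigenvalues. The Hilbert spaces in our proof are modelled on the operators of finite type in \cite{Ya}, and the idea of reaching a sharp area constant by packing discs comes from Berger and Shaw \cite{BS}. The factor $e^{-ck^2}$ behind the threshold $\sqrt N$ is analogous to overcrowding for hyperbolic Gaussian analytic functions \cite{Kr}. We do not determine the rate when $k$ is comparable to $\sqrt N$, and we have no general closed formula for $I(\bz)$ when the discs overlap.
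\end{remark}

\section{Integral representation of correlation functions}

\subsection{Notation}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, $s_{\min}$ for the least singular value, and $Y^{-*}=(Y^{-1})^*$. We use Mirsky's inequality: the vector of ordered singular values is a $1$-Lipschitz function from $\|\cdot\|_2$ to $\ell^2$. Constants $c,C>0$ may depend on $\tau$, on the sequence $X_0$, and on the fixed sets and bounds in a statement. They never depend on $N$ or $k$, and $N$ is always taken large. By unitary invariance, $X_0=\diag(a_1,\dots,a_N)$. Put
\[
U_N(z)=\int\log|a-z|^2\,\dd\nu_N(a),\qquad P_N(z)=\int|a-z|^{-2}\,\dd\nu_N(a).
\]
With $\mathsf R_a=(a-M)^{-1}$, the ratio of determinants in \eqref{J} equals $\det(\Id+\mathsf R_aH\mathsf R_a^*)$. The matrix $H$ is admissible exactly when $\Id+\mathsf R_aH\mathsf R_a^*>0$ on $\supp\nu$.

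\subsection{Matrix variables}

Let $V$ be an $N\times k$ matrix with $V^*V=\Id$, and let $\dd V$ be the Haar probability measure on such matrices. If $v_1,\dots,v_N$ are the rows of $V$, then for all $k\times k$ matrices $M$ and $H$,
\begin{equation}\label{rows}
\|X_0V-VM\|_2^2=\sum_{j=1}^Nv_j\big(Q_M(a_j)+H\big)v_j^*-\Tr H .
\end{equation}
Let $X_0^V$ be the compression of $X_0$ to the orthogonal complement of the range of $V$. Let $G'$ be an $(N-k)\times(N-k)$ matrix of independent centred complex Gaussians of variance $\tau/N$, and put
\[
\mathcal D(V,\bz)=\E\prod_{i=1}^k\big|\det(X_0^V+G'-z_i)\big|^2 .
\]
The following is the partial Schur formula \cite[Corollary 4.2 and (5.6)]{MO}; see also \cite[Proposition 1.3]{LZ22}.

\begin{proposition}\label{prop:formula}
For $1\le k<N$ and $Z=\diag(z_1,\dots,z_k)$,
\[
R_N^{(k)}(\bz)=C_{N,k}|\Delta(\bz)|^2\int\exp\Big\{-\frac N\tau\min_T\|X_0V-V(Z+T)\|_2^2\Big\}\mathcal D(V,\bz)\,\dd V,
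\]
where $T$ runs over strictly upper triangular matrices and
\[
C_{N,k}=\prod_{j=1}^k\frac{(N/\tau)^{N-j+1}}{\pi\,(N-j)!}.
\]
\end{proposition}

By Stirling's formula, for $k\le N/2$,
\begin{equation}\label{stirling}
\log C_{N,k}=Nk(1-\log\tau)+O(k^2+k\log N).
\end{equation}

\begin{lemma}\label{lem:det}
Let $K\subset\cO$ be compact, let $d\in(0,1]$ be a lower bound for $|a_j-z|$ over $z\in K$, and let $0<\delta<d$. Let $m(V,z)$ be the number of singular values of $X_0^V-z$ below $\delta$. For $k\le N/4$ and $\bz\in K^k$ we have $m(V,z_i)\le k$ and
\[
-Ck^2-C\log N\sum_im(V,z_i)\le\log\mathcal D(V,\bz)-N\sum_iU_N(z_i)\le Ck^2 .
\]
\end{lemma}

\begin{proof}
Fix $z\in K$. Let $s_j$ and $\alpha_j$ be the singular values of $X_0^V-z$ and $X_0-z$, in decreasing order. By interlacing, $s_j\le\alpha_j$, and $s_j\ge\alpha_{j+2k}$ for $j\le N-2k$. In particular $m(V,z)\le k$.

The duality formula for characteristic polynomials (\cite{Gr}; see \cite[(2.28)]{LZ23}) gives
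\[
\E|\det(X_0^V+G'-z)|^{2k}=\E\prod_j\det(s_j^2+YY^*),
\]
where $Y$ is $k\times k$ with independent centred complex Gaussian entries of variance $\tau/N$. For $y\ge0$ we have $\prod_j(s_j^2+y)\le d^{-2k}e^{NU_N(z)+NP_N(z)y}$. The expectation is therefore at most $d^{-2k^2}e^{NkU_N(z)}(1-\tau P_N(z))^{-k^2}$. H\"older's inequality gives the upper bound.

For the lower bound we apply Jensen's inequality and estimate $\E\log|\det(X_0^V+G'-z)|^2$. By bi-unitary invariance, we may replace $X_0^V-z$ by $\diag(s_j)$. Multiply the off-diagonal entries of $G'$ by a uniform phase, which does not change their law. By subharmonicity, the expectation is at least
\[
\sum_j\E\log|s_j+G'_{jj}|^2=\sum_j\E\log\max(s_j^2,|G'_{jj}|^2)\ge\sum_j\log\max\Big(s_j^2,\frac{\tau}{eN}\Big).
\]
By interlacing, the last sum is at least $NU_N(z)-Ck-Cm(V,z)\log N$.
\end{proof}

Lower bounds will come from trial distributions for the rows of $V$. For a $k\times k$ matrix $Y$ that is similar to a positive definite one, put $\phi(Y)=\Tr Y-k-\log\det Y\ge0$. A \emph{profile} for $\nu$ is a function $\Sigma$ from $\supp\nu$ to the positive definite $k\times k$ matrices with $\int\Sigma\,\dd\nu=\Id$. Its cost is
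\[
\mathcal C_\nu(M,\Sigma)=\int\phi\big(\Sigma(a)Q_M(a)/\tau\big)\,\dd\nu(a).
\]
Integrating the inequality $\phi(\Sigma(Q_M+H)/\tau)\ge0$ gives, for admissible $H$,
\begin{equation}\label{duality}
F(M,H)\le\mathcal C_\nu(M,\Sigma),
\end{equation}
with equality if $\Sigma=\tau(Q_M+H)^{-1}$. The cost does not change if $Q_M(a)$ is replaced by $(a-M)^*(a-M)$, because the difference is the constant traceless matrix $[M,M^*]$. These definitions and facts apply to any finite compactly supported measure.

\begin{proposition}\label{prop:lower}
Let $K\subset\cO$ be compact and $L\ge1$. Let $1\le k\le N/\log N$ and $\bz\in K^k$. Suppose that $M$ has eigenvalues $z_1,\dots,z_k$, that $\Sigma$ is a profile for $\nu_N$, and that $\|M\|\le L$ and $\|\Sigma(a)\|\le L$. Then
\[
R_N^{(k)}(\bz)\ge|\Delta(\bz)|^2\exp\big\{-N\mathcal C_{\nu_N}(M,\Sigma)-Ck^2\log N\big\}.
\]
Suppose in addition that each matrix $\int\Sigma(a)(a-z_i)^{-1}\dd\nu_N(a)$ has at most $L$ singular values below $1/L$. Then $Ck^2\log N$ can be replaced by $C(k^2+k\log N)$.
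\end{proposition}

\subsection{Sketch of the proof for Theorem \ref{thm:flood}}

The matrix $M$ represents the restriction of $X$ to the invariant subspace of the outliers, and $J(M)$ is its cost. To bound the cost from above, we take for $M$ a compression of multiplication by $z$ on the Hardy space of $\Omega$. A trace formula then gives the bound $\cS(\Omega)$ in every dimension.

For the lower bound, suppose that $M$ has bounded cost and many eigenvalues in $D$. Then $M-z$ has only boundedly many small singular values, and analytic continuation shows that every point of $\Omega$ is almost an eigenvalue of $M$. We pack $\Omega$ with disjoint discs and show that each disc $\D_i$ contributes $\cS(\D_i)$. The next subsection provides the two exact identities that this requires.

\subsection{Extremal lemmas}

\begin{lemma}\label{lem:disc}
Let $\D_i=\D(z_i,r_i)$, $1\le i\le n$, be discs with pairwise disjoint closures. For every $n\times n$ matrix $M$ with eigenvalues $z_1,\dots,z_n$ there is a Hermitian matrix $H$ such that
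\begin{equation}\label{discid}
\det\big(Q_M(a)+H\big)=\prod_{i=1}^n\big(|a-z_i|^2-r_i^2\big)\qquad\text{for all }a\in\C .
\end{equation}
It satisfies $\Tr H=-\sum_ir_i^2$, and $Q_M(a)+H>0$ outside the closed discs.
\end{lemma}

\begin{proof}
The last two assertions follow from \eqref{discid}. For the trace, divide by $\det Q_M(a)$ and expand at $a=\infty$. Positivity holds near infinity, and it persists because the determinant does not vanish on the connected complement of the closed discs.

The case $n=1$ is trivial, so let $n\ge2$. Up to unitary equivalence, $M$ is determined by the Gram matrix of its unit eigenvectors. We construct a family of solutions $(M,H)$ and show that it realises every Gram matrix.

\medskip
{\bf Step 1: A family of inner products.} For $i\ne j$, let $p_{ij}\in\D_i$ and $p_{ji}\in\D_j$ be the two points that are mirror images of each other in both circles. They exist because the closed discs are disjoint, and $p_{ij}\ne z_i$. On $\overline\D_i$ put $\sigma(\zeta)=\bar z_i+r_i^2/(\zeta-z_i)$. Then $\sigma(\zeta)=\bar\zeta$ on $\partial\D_i$, and $\sigma(p_{ij})=\overline{p_{ji}}$.

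Let $\cH=\bigoplus_iH^2(\D_i)$ be the sum of the Hardy spaces, and let $\cH_0$ be the subspace of functions vanishing at $z_1,\dots,z_n$. For a Hermitian $n\times n$ matrix $\gamma$ with unit diagonal, define the Hermitian form
\[
\langle f,g\rangle_\gamma=\sum_i\int_{\partial\D_i}f\bar g\,\frac{|\dd\zeta|}{2\pi r_i}+\sum_{i\ne j}\gamma_{ij}f(p_{ij})\overline{g(p_{ji})}.
\]
It is a finite rank perturbation of the standard inner product. For $f\in\cH_0$ and $g\in\cH$ we have $\sigma f\in\cH$, and a term-by-term comparison gives
\begin{equation}\label{adj}
\langle\sigma f,g\rangle_\gamma=\langle f,\zeta g\rangle_\gamma .
\end{equation}
Let $\mathcal G$ be the set of $\gamma$ for which the form is positive definite. It is open and contains $\Id$. Testing with locally constant functions gives $|\gamma_{ij}|<1$, so it is bounded.

For $\gamma\in\overline{\mathcal G}$ the form is non-negative, and its null space is finite dimensional. We claim that
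\begin{equation}\label{null}
\text{if }f\text{ is null and }(\zeta-c)f\in\cH_0\text{ for some }c\in\C,\text{ then }f=0 .
\end{equation}
Indeed, $f$ is orthogonal to all of $\cH$. So $h=(\zeta-c)f$ satisfies $\langle h,h\rangle_\gamma=\langle(\sigma-\bar c)h,f\rangle_\gamma=0$ by \eqref{adj}. Repeating the argument, we see that $(\zeta-c)^mf$ is null for every $m$. These functions are linearly independent unless $f=0$, which proves \eqref{null}.

By \eqref{null} the form is positive definite on $\cH_0$, and hence coercive there, for every $\gamma\in\overline{\mathcal G}$. So there are unique $f_1,\dots,f_n$ orthogonal to $\cH_0$ with $f_i(z_j)=\delta_{ij}$, and they depend smoothly on $\gamma$. Put $\Phi_{ij}=\langle f_i,f_j\rangle_\gamma$. Taking $c=z_i$ in \eqref{null} shows that $\Phi_{ii}>0$. Thus
\[
\widehat\Phi(\gamma)=\Big[\Phi_{ij}\big/\sqrt{\Phi_{ii}\Phi_{jj}}\Big]_{i,j=1}^n
\]
is continuous on $\overline{\mathcal G}$ and smooth on $\mathcal G$. For $\gamma\in\partial\mathcal G$ there is a non-zero null function. It lies in the span of the $f_i$, so $\widehat\Phi(\gamma)$ is singular.

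\medskip
{\bf Step 2: Each $\gamma\in\mathcal G$ gives a solution.} Equip $\cH$ with $\langle\cdot,\cdot\rangle_\gamma$. Let $\cT$ be multiplication by $\zeta$, let $\cV=\cH_0^\perp$, and let $M$ be the compression of $\cT$ to $\cV$. Then $Mf_i=z_if_i$, so the unit eigenvectors of $M$ have Gram matrix $\widehat\Phi(\gamma)$. Since $\cH_0$ is invariant under $\cT$, we have $\cT^*|_\cV=M^*$.

By \eqref{adj}, $\cT^*$ acts on $\cH_0$ as multiplication by $\sigma$. Hence the self-adjoint operator $\Gamma=[\cT^*,\cT]$ vanishes on $\cH_0$ and maps $\cV$ to itself. For $f\in\cV$ the function $\cT f-Mf$ lies in $\cH_0$, so
\[
\sigma\cdot(\cT f-Mf)=\cT^*(\cT f-Mf)=\Gamma f+\cT M^*f-M^*Mf .
\]
Put $H=[M^*,M]-\Gamma|_\cV$, and let $\mathrm{ev}_\zeta:\cV\to\C$ be evaluation at $\zeta\in\D_i\setminus\{z_i\}$. The last identity becomes
\begin{equation}\label{kernel}
\mathrm{ev}_\zeta\circ\big((\zeta-M)(\sigma(\zeta)-M^*)+H\big)=0 .
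\end{equation}
For $\zeta$ near $z_i$ we have $\mathrm{ev}_\zeta\ne0$. So the polynomial $\det((x-M)(y-M^*)+H)$ vanishes on an open piece of each conic $q_i(x,y):=(x-z_i)(y-\bar z_i)-r_i^2=0$. These conics are irreducible and distinct. The polynomial has degree $n$ in each variable, with leading term $x^ny^n$. Therefore
\begin{equation}\label{poly}
\det\big((x-M)(y-M^*)+H\big)=\prod_iq_i(x,y),
\end{equation}
which gives \eqref{discid}.

\medskip
{\bf Step 3: Every Gram matrix occurs.} Let $\mathcal E$ be the convex set of positive definite matrices with unit diagonal. By Step 1, $\widehat\Phi(\partial\mathcal G)$ does not meet $\mathcal E$. So the Brouwer degree of $\widehat\Phi$ on $\mathcal G$ is constant over $\mathcal E$. We compute it at $\Id$.

Suppose that $\widehat\Phi(\gamma)=\Id$. Then $M=\diag(z_i)$ in the orthonormal basis obtained by normalising the $f_i$. Setting $x=z_i$ in \eqref{poly} and comparing coefficients of $y^{n-1}$ gives $H_{ii}=-r_i^2$. Comparing coefficients of $x^{n-2}y^{n-2}$ in \eqref{poly} then gives $\sum_{i<j}|H_{ij}|^2=0$. Now \eqref{kernel} reads $q_i(\zeta,\sigma(\zeta))f_i(\zeta)=0$, so $f_i$ vanishes on $\D_j$ for $j\ne i$. Since $f_i$ is orthogonal to the elements of $\cH_0$ supported on $\D_i$, it is constant there. Thus $f_i=1_{\D_i}$, and $\gamma_{ij}=\Phi_{ij}=0$ for $i\ne j$. So $\gamma=\Id$ is the only preimage of $\Id$.

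For $\gamma$ near $\Id$, write $f_i=1_{\D_i}+h_i$ with $h_i\in\cH_0$ and $h_i=O(\|\gamma-\Id\|)$. Then $\Phi_{ij}=\gamma_{ij}-\langle h_i,h_j\rangle_\gamma$. Hence the derivative of $\widehat\Phi$ at $\Id$ is the identity, and the degree is $1$. It follows that $\widehat\Phi(\mathcal G)\supset\mathcal E$.
\end{proof}

\begin{remark}
Lemma \ref{lem:disc} has a deterministic consequence. Suppose that the closed discs avoid the spectrum of a normal matrix $X_0$, and that their centres are eigenvalues of $X_0+E$. Then $\|E\|_2^2\ge\sum_ir_i^2$. Indeed, if $(X_0+E)V=VM$, then $\|E\|_2^2\ge\|X_0V-VM\|_2^2\ge-\Tr H$ by \eqref{rows}. For one disc this follows from the Bauer--Fike theorem.
\end{remark}

In the next lemma $\nu$ may be any finite compactly supported measure and $\tau$ any positive number, with $P_{00}$ and $\cS$ defined accordingly.

\begin{lemma}\label{lem:hardy}
Let $\Omega$ be a bounded domain whose boundary consists of finitely many disjoint analytic Jordan curves. Suppose that $d=\dist(\Omega,\supp\nu)>0$ and that $P_{00}=1/\tau$ on $\partial\Omega$. For any $z_1,\dots,z_k\in\Omega$ there are a matrix $M$ with these eigenvalues and a profile $\Sigma$ for $\nu$ such that
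\[
\|M\|\le\sup_{\zeta\in\Omega}|\zeta|,\qquad\|\Sigma(a)\|\le\tau d^{-2},\qquad\mathcal C_\nu(M,\Sigma)\le\cS(\Omega).
\]
Moreover, for every $z\in\Omega$,
\begin{equation}\label{K12}
\Big(\int\frac{\Sigma(a)}{a-z}\,\dd\nu(a)\Big)(M-z)=\Id-K_1-K_2,
\end{equation}
where $\|K_1\|\le\sqrt{\tau P_{00}(z)}$ and $\|K_2\|_2\le\tau\nu(\C)d^{-3}\sqrt{|\Omega|/\pi}$.
\end{lemma}

\begin{proof}
Let $H^2(\Omega)$ be the closure in $L^2(\partial\Omega,|\dd\zeta|)$ of the rational functions with poles off $\overline\Omega$, and let $\cT$ be multiplication by $\zeta$ on this space. This operator is subnormal and rationally cyclic, with spectrum $\overline\Omega$. For $z\in\Omega$, the operator $\cT-z$ is Fredholm of index $-1$. By the Berger--Shaw theorem \cite{BS}, $\Gamma=[\cT^*,\cT]\ge0$ is of trace class.

We use the trace formula of Helton--Howe \cite{HH} and Carey--Pincus \cite{CP}; see also \cite{MP}. It states that, for every polynomial $q$ in $\zeta,\bar\zeta$ and any ordering of the factors,
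\[
\Tr[\cT^*,q(\cT,\cT^*)]=\frac1\pi\int g\,\partial_\zeta q\,\dd^2\zeta,
\]
where the integrable function $g$ equals minus the index of $\cT-\zeta$ off the essential spectrum. Here $g=1_\Omega$ almost everywhere. With $Y=\cT-a$, we have $(Y^*Y)^m-(YY^*)^m=[\cT^*,Y(Y^*Y)^{m-1}]$. Hence, for every polynomial $f$,
\[
\Tr\big(f(Y^*Y)-f(YY^*)\big)=\frac1\pi\int_\Omega f'(|\zeta-a|^2)\,\dd^2\zeta .
\]
For $a\notin\overline\Omega$ this extends to $f=\log$, by expanding $\log x$ in powers of $1-x/c$ with $c$ large. Put $F_a=(a-\cT)^{-*}(a-\cT)^{-1}=(YY^*)^{-1}$. Since $Y^*Y=YY^*+\Gamma$, we obtain
\begin{equation}\label{pincus}
\Tr\Gamma=\frac{|\Omega|}\pi,\qquad\log\det(\Id+F_a\Gamma)=\frac1\pi\int_\Omega\frac{\dd^2\zeta}{|\zeta-a|^2}.
\end{equation}
The boundary condition $P_{00}=1/\tau$ gives $\tau\int\|(a-\cT)^{-1}f\|^2\dd\nu(a)=\|f\|^2$ for all $f\in H^2(\Omega)$. That is,
\begin{equation}\label{resolution}
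\tau\int F_a\,\dd\nu(a)=\Id .
\end{equation}

Let $\cV$ be the orthogonal complement of $\prod_i(\zeta-z_i)H^2(\Omega)$, and let $\Pi$ be the orthogonal projection onto $\cV$. Define $M=\Pi\cT|_\cV$ and $\Sigma(a)=\tau\Pi F_a|_\cV$. Then $\dim\cV=k$, the eigenvalues of $M$ are $z_1,\dots,z_k$, and $M^*=\cT^*|_\cV$. By \eqref{resolution}, $\Sigma$ is a profile. The two norm bounds are immediate.

Put $\Xi_a=(a-\cT)F_a(a-\cT)^*$. This operator is positive, invertible and similar to $\Id+F_a\Gamma$. Also $(a-M)\Sigma(a)(a-M)^*=\tau\Pi\Xi_a|_\cV$. The function $x-1-\log x$ is convex and non-negative, so Jensen's trace inequality gives
\[
\phi(\Pi\Xi_a|_\cV)\le\Tr(\Xi_a-\Id-\log\Xi_a)=\Tr(F_a\Gamma)-\log\det(\Id+F_a\Gamma).
\]
Integrating over $\nu$ and using \eqref{pincus} and \eqref{resolution}, we get
\[
\mathcal C_\nu(M,\Sigma)\le\frac{|\Omega|}{\pi\tau}-\frac1\pi\int_\Omega P_{00}(\zeta)\,\dd^2\zeta=\cS(\Omega).
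\]

Finally, put $Y_1=(\Id-\Pi)\cT|_\cV$. Then $\|Y_1\|_2^2=\Tr(\Pi\Gamma\Pi)\le|\Omega|/\pi$, and $a-M=(a-\cT)|_\cV+Y_1$. Writing $M-z=(a-z)-(a-M)$ gives \eqref{K12} with
\[
K_1=\tau\int\frac{\Pi(a-\cT)^{-*}|_\cV}{a-z}\,\dd\nu(a),\qquad K_2=\tau\int\frac{\Pi F_aY_1}{a-z}\,\dd\nu(a).
\]
The bound on $K_1$ follows from the Cauchy--Schwarz inequality and \eqref{resolution}. The bound on $K_2$ follows from $\|F_a\|\le d^{-2}$.
\end{proof}

\section{Proofs of Proposition \ref{prop:lower} and Theorems \ref{thm:flood}--\ref{thm:rate}}

\subsection{Proof of Proposition \ref{prop:lower}}

After conjugating $M$ and $\Sigma$ by the same unitary matrix, we may assume that $M=Z+T$ is upper triangular. Write $\Sigma_j=\Sigma(a_j)$. Let $W$ be an $N\times k$ matrix with independent centred complex Gaussian rows $w_j$ satisfying $\E w_j^*w_j=\Sigma_j/N$. Put $V=W(W^*W)^{-1/2}$.

If every $\Sigma_j$ were $\Id$, then $V$ would be Haar distributed. Relative entropy decreases under maps, so the relative entropy of the law of $V$ with respect to $\dd V$ is at most $\sum_j\phi(\Sigma_j)=-\sum_j\log\det\Sigma_j$. Proposition \ref{prop:formula} and the Gibbs variational inequality give
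\begin{equation}\label{gibbs}
\log\frac{R_N^{(k)}(\bz)}{|\Delta(\bz)|^2}\ge\log C_{N,k}-\frac N\tau\E\|X_0V-VM\|_2^2+\E\log\mathcal D(V,\bz)+\sum_j\log\det\Sigma_j .
\end{equation}

{\bf Step 1: Replacing $V$ by $W$.} Let $\Lambda$ be a diagonal $N\times N$ matrix with bounded entries $\Lambda_j$. Put $B=V^*\Lambda V$, $B_W=W^*\Lambda W$ and $\bar B=\E B_W$. Since the rows are independent,
\[
\E\|B_W-\bar B\|_2^2=N^{-2}\sum_j|\Lambda_j|^2(\Tr\Sigma_j)^2\le Ck^2/N .
\]
Write $(W^*W)^{1/2}=\Id+\Theta$. Both $|\Theta|$ and $\Theta^2$ are at most $|W^*W-\Id|$. So the case $\Lambda=\Id$ gives $\E(\|\Theta\|_2^2+\|\Theta^2\|_2^2)\le Ck^2/N$. Also $2\E\Theta=-\E\Theta^2$, because $\E W^*W=\Id$. Now
\[
B_W=B+\Theta B+B\Theta+\Theta B\Theta,\qquad\|B\|\le C,
\]
and therefore
\begin{equation}\label{fluct}
\E\|B-\bar B\|_2^2\le Ck^2/N .
\end{equation}
For a deterministic $Y$ of bounded norm we also have $|\E\Tr Y(B_W-B)|\le Ck^2/N$. To see this, replace $B$ by $\bar B$ in the two terms linear in $\Theta$, with error $C\E(\|\Theta\|_2\|B-\bar B\|_2)$. By the formula for $\E\Theta$, what remains is at most $C\E\|\Theta\|_2^2$.

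Expanding $\|X_0V-VM\|_2^2$ and applying this with $\Lambda=X_0^*X_0$, $X_0$ and $\Id$, we find
\[
N\E\|X_0V-VM\|_2^2=\sum_j\Tr\big(\Sigma_jQ_M(a_j)\big)+O(k^2).
\]
Insert this, \eqref{stirling} and Lemma \ref{lem:det} into \eqref{gibbs}. Since $N\sum_iU_N(z_i)=\sum_j\log\det Q_M(a_j)$, the result is
\[
\log\frac{R_N^{(k)}(\bz)}{|\Delta(\bz)|^2}\ge-N\mathcal C_{\nu_N}(M,\Sigma)-C(k^2+k\log N)-C\log N\sum_i\E\,m(V,z_i).
\]
The first assertion follows from $m(V,z_i)\le k$.

\medskip
{\bf Step 2: Small singular values.} Take $\delta=d^2/(4L)$ in Lemma \ref{lem:det}, and take $\Lambda=(X_0-z_i)^{-1}$. There is a subspace of dimension $m(V,z_i)$, orthogonal to the range of $V$, whose elements $x$ satisfy $(X_0-z_i)x=Vy+e$ with $\|e\|\le\delta\|x\|$. Here $y$ depends linearly on $x$, and $\|y\|\ge d\|x\|/2$. From $0=V^*x=By+V^*\Lambda e$ we get $\|By\|\le\|y\|/(2L)$.

So $B$ has at least $m(V,z_i)$ singular values that are at most $1/(2L)$. By assumption, $\bar B$ has at most $L$ singular values below $1/L$. Mirsky's inequality and \eqref{fluct} now give
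\[
\E\,m(V,z_i)\le L+4L^2\E\|B-\bar B\|_2^2\le C(1+k^2/N).
\]
Since $k\log N\le N$, the second assertion follows. \qed

\subsection{Proof of Theorem \ref{thm:ldp}}

By Lemma \ref{lem:det}, $N^{-1}\log\mathcal D(V,\bz)\to\sum_i\int\log|a-z_i|^2\dd\nu$, uniformly in $V$ and locally uniformly in $\bz$. The minimum in Proposition \ref{prop:formula} is locally Lipschitz in $\bz$, uniformly in $V$ and $N$. It therefore suffices to prove that $N^{-1}\log(R_N^{(n)}/|\Delta|^2)\to-I$ pointwise, where the quotient is defined at coinciding points by the same formula. Continuity of $I$ and local uniformity then follow.

\medskip
{\bf Step 1: Upper bound.} Fix $M$ with eigenvalues $\bz$ and an admissible $H$. By \eqref{ass}, the matrices $B_j=Q_M(a_j)+H$ are uniformly positive definite for large $N$. Let $W$ be $N\times n$ with independent centred complex Gaussian entries of variance $1/N$, and let $w_j$ be its rows. Then $W(W^*W)^{-1/2}$ is Haar distributed and independent of $W^*W$. For $\epsilon>0$ the event $\|W^*W-\Id\|\le\epsilon$ has probability at least $1/2$ when $N$ is large. Restricting to it, we obtain
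\[
\int e^{-\frac N\tau\sum_jv_jB_jv_j^*}\dd V\le2e^{C\epsilon N-Nn}\,\E\,e^{N\Tr W^*W-\frac N\tau\sum_jw_jB_jw_j^*}=2e^{C\epsilon N-Nn}\prod_j\det(B_j/\tau)^{-1}.
\]
Combine this with \eqref{rows} and \eqref{stirling}, let $\epsilon\to0$, and optimise over $H$. This gives
\[
\limsup_{N\to\infty}\frac1N\log\Big(C_{N,n}\int e^{-\frac N\tau\|X_0V-VM\|_2^2}\mathcal D(V,\bz)\,\dd V\Big)\le-J(M).
\]
The minimising $T$ in Proposition \ref{prop:formula} is the strictly upper triangular part of $V^*X_0V$, so it lies in a fixed compact set. Replacing $T$ by a nearby point of a finite $\epsilon$-net changes the exponent by $O(\epsilon N)$. Summing over the net and letting $\epsilon\to0$ gives the upper bound $-I(\bz)$.

\medskip
{\bf Step 2: Lower bound.} Fix $M$ with eigenvalues $\bz$, and a small $\epsilon>0$. Partition a neighbourhood of $\supp\nu$ into finitely many cells $E_\alpha$ of diameter at most $\epsilon$, with positive $\nu$-mass and $\nu$-null boundary. Choose $b_\alpha\in E_\alpha\cap\supp\nu$.

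For the measure $\sum_\alpha\nu_N(E_\alpha)\delta_{b_\alpha}$, the functional in \eqref{J} is strictly concave in $H$. It tends to $-\infty$ at infinity and at the boundary of its domain. So it has a unique maximiser $H_N$, which converges to the maximiser $H_\infty$ for the weights $\nu(E_\alpha)$. The critical point equation says that
\[
\Sigma_N(a)=\tau\big(Q_M(b_\alpha)+H_N\big)^{-1},\qquad a\in E_\alpha,
\]
is a profile for $\nu_N$. It is bounded uniformly in $N$.

We have $\|Q_M(a)-Q_M(b_\alpha)\|\le C\epsilon$ on $E_\alpha$, and $\int\Tr\Sigma_N\,\dd\nu_N=n$. By the case of equality in \eqref{duality},
\[
\limsup_{N\to\infty}\mathcal C_{\nu_N}(M,\Sigma_N)\le\sum_\alpha\nu(E_\alpha)\log\frac{\det(Q_M(b_\alpha)+H_\infty)}{\det Q_M(b_\alpha)}-\frac{\Tr H_\infty}\tau+C\epsilon ,
\]
with $C$ independent of $\epsilon$. Since $Q_M(a)+H_\infty+C\epsilon\ge Q_M(b_\alpha)+H_\infty$ on $E_\alpha$, the right side is at most $F(M,H_\infty+C\epsilon)+C'\epsilon\le J(M)+C'\epsilon$. Proposition \ref{prop:lower} now gives the lower bound $-I(\bz)$.

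\medskip
{\bf Step 3: Probabilities.} The number of $n$-tuples of distinct indices with $\lambda_{j_i}\in D_i$ is at most $N^n$, and its mean is the integral of $R_N^{(n)}$ over $D_1\times\dots\times D_n$. Hence
\begin{equation}\label{first}
N^{-n}\int_{D_1\times\dots\times D_n}R_N^{(n)}\le\Prob(\text{such a tuple exists})\le\int_{D_1\times\dots\times D_n}R_N^{(n)} .
\end{equation}
The second assertion of the theorem follows from the first and the continuity of $I$. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

(i) For $n=1$, the functional $F(z,h)$ is concave in $h$, and its derivative at $h=0$ is $P_{00}(z)-1/\tau<0$. So only $h=-r^2<0$ matters, and $F(z,-r^2)$ is given by \eqref{Sdisc}.

\smallskip
(ii) For any $M$ with eigenvalues $\bz$, the matrix $H$ of Lemma \ref{lem:disc} is admissible. By \eqref{discid} and \eqref{Sdisc},
\begin{equation}\label{Fdisc}
F(M,H)=\sum_i\cS(\D(z_i,r_i)).
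\end{equation}
This proves the lower bound. For the upper bound, take $M=\diag(z_i)$. Hadamard's inequality gives $F(M,H)\le\sum_iF(z_i,H_{ii})\le\sum_iI(z_i)$ for every admissible $H$. The last statement follows by letting $r_i\uparrow r(z_i)$.

\smallskip
(iii) If $\Omega$ is regular, this follows from Lemma \ref{lem:hardy} and \eqref{duality}. In general, let $\nu^\epsilon$ be the sum of $\nu$ and $\epsilon$ times Lebesgue measure on the closed $\epsilon$-neighbourhood of $\supp\nu$. The corresponding function $P_{00}^\epsilon\ge P_{00}$ is lower semicontinuous. It is infinite on $\supp\nu^\epsilon$ and real analytic elsewhere, and it converges to $P_{00}$ locally uniformly off $\supp\nu$. By Sard's theorem we can choose $\tau_\epsilon\in(\tau,\tau+\epsilon)$ such that $1/\tau_\epsilon$ is a regular value of $P_{00}^\epsilon$.

For small $\epsilon$, one component $\Omega^\epsilon$ of $\{P_{00}^\epsilon<1/\tau_\epsilon\}$ contains all the $z_i$. It lies in $\Omega$ and satisfies the hypotheses of Lemma \ref{lem:hardy} for $(\nu^\epsilon,\tau_\epsilon)$. We obtain uniformly bounded matrices $M_\epsilon$ with eigenvalues $\bz$, together with profiles whose cost is at most
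\[
\frac1\pi\int_{\Omega^\epsilon}\Big(\frac1{\tau_\epsilon}-P_{00}^\epsilon\Big)\dd^2z\le\cS(\Omega).
\]
Let $M_\epsilon\to M$ along a subsequence. If $H$ is admissible for $(M,\nu)$, then it is admissible for $(M_\epsilon,\nu^\epsilon)$ for small $\epsilon$. Passing to the limit in \eqref{duality} gives $F(M,H)\le\cS(\Omega)$. Hence $J(M)\le\cS(\Omega)$.

\smallskip
(iv) Take $M_t=\left[\begin{smallmatrix}z&t\\0&z\end{smallmatrix}\right]$ and $H=t_0\Id+[h_{ij}]$. Expanding $\log\det$ and using \eqref{t0}, we get, up to terms of third order in $(t,h)$,
\[
F(M_t,H)=2I(z)+\frac{|t|^2}\tau-\frac{P_1}2(h_{11}^2+h_{22}^2)-\int\frac{|h_{12}-t\,\overline{(a-z)}|^2}{(|a-z|^2+t_0)^2}\,\dd\nu(a).
\]
At $t=0$ the maximum in $H$ is non-degenerate, and by concavity a local maximum is global. Maximise over $h$ and use $\int|a-z|^2(|a-z|^2+t_0)^{-2}\dd\nu=1/\tau-t_0P_1$. This gives
\[
J(M_t)=2I(z)+|t|^2\Big(t_0P_1+\frac{|P_0|^2}{P_1}\Big)+o(|t|^2),
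\]
which is less than $2I(z)$ for small $t\ne0$. \qed

\subsection{Proof of Theorem \ref{thm:flood}}

We need three lemmas whose constants do not depend on the size of the large matrix. The first says that almost invariant subspaces give lower bounds for $J$.

\begin{lemma}\label{lem:stable}
Let $M$ and $M'$ be $k\times k$ and $n\times n$ matrices with no eigenvalue in $\supp\nu$. Let $H'$ be Hermitian, and suppose that $E_a=(a-M')^{-1}H'(a-M')^{-*}$ satisfies $\kappa\le\Id+E_a\le\kappa^{-1}$ on $\supp\nu$, where $0<\kappa\le1$. If $V$ is a $k\times n$ isometry and $\|MV-VM'\|\le\theta$ with $0<\theta\le\kappa/2$, then
\[
J(M)\ge F(M',H')-C_\kappa n\theta ,
\]
where $C_\kappa$ depends only on $\kappa$ and $\tau$.
\end{lemma}

\begin{proof}
Put $Y=MV-VM'$, $\mathsf R_a=(a-M)^{-1}$ and $Y_a=\mathsf R_aY$. Then $\mathsf R_aV=(V+Y_a)(a-M')^{-1}$. Take $H=VH'V^*+\lambda YY^*$ with $\lambda=1+\kappa^{-2}\theta^{-1}$. We have
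\[
Y_aE_aY_a^*\ge-Y_aY_a^*,\qquad VE_aY_a^*+Y_aE_aV^*\ge-\theta VV^*-\kappa^{-2}\theta^{-1}Y_aY_a^* .
\]
Therefore
\[
\mathsf R_aH\mathsf R_a^*=(V+Y_a)E_a(V+Y_a)^*+\lambda Y_aY_a^*\ge V(E_a-\theta)V^* .
\]
So $H$ is admissible, and $\log\det(\Id+\mathsf R_aH\mathsf R_a^*)\ge\log\det(\Id+E_a)-2n\theta/\kappa$. Finally, $\Tr H\le\Tr H'+\lambda n\theta^2$.
\end{proof}

The second lemma is a quantitative form of the analytic Fredholm alternative.

\begin{lemma}\label{lem:prop}
Let $K\subset\C$ be compact and connected, and let $R\ge1$, $m\ge1$ and $0<\delta\le1$. There are $c,C>0$ with the following property. Suppose that a square matrix $Y$ with $\|Y\|\le R$ has at least $k$ eigenvalues in $K$, and that $Y-z$ has at most $m$ singular values below $\delta$ for each $z\in K$. Then $s_{\min}(Y-w)\le Ce^{-ck}$ for all $w\in K$.
\end{lemma}

\begin{proof}
Write $s(z)=s_{\min}(Y-z)$ and fix $x\in K$. Raising the small singular values of $Y-x$ to $\delta$ gives a matrix $Y'$ of rank at most $m$, with $\|Y'\|\le\delta$ and $s_{\min}(Y+Y'-x)\ge\delta$. For $|z-x|\le\delta/2$, consider
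\[
(Y-z)(Y+Y'-z)^{-1}=\Id-Y'(Y+Y'-z)^{-1}.
\]
This matrix has norm at most $3$, all but at most $2m$ of its singular values equal $1$, and its least singular value is comparable to $s(z)$. Its determinant $d_x(z)$ is therefore holomorphic and satisfies
\[
|d_x(z)|\le3^{2m},\qquad c\,s(z)^{2m}\le|d_x(z)|\le Cs(z).
\]
The zeros of $d_x$ are the eigenvalues of $Y$ in this disc, with multiplicity.

Cover $K$ by finitely many discs $\D(x,\delta/16)$ with $x\in K$. One of them contains at least $ck$ eigenvalues. Dividing $d_x$ by the corresponding Blaschke factors of $\D(x,\delta/2)$ gives $|d_x|\le C2^{-ck}$ on that disc. Hence $s\le Ce^{-c'k}$ there.

Now suppose that $s\le\eta$ on some disc $\D(x,\delta/16)$ of the cover. By the three circles theorem, $|d_x|\le C\eta^{1/3}$ on $\D(x,\delta/4)$, so $s\le C\eta^{1/(6m)}$ there. The larger disc contains every disc of the cover that meets $\D(x,\delta/16)$. Since $K$ is connected, a bounded number of such steps reaches all of $K$.
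\end{proof}

\begin{lemma}\label{lem:indep}
For $R\ge1$ and $0<\rho\le1$ there is $C_1>1$ with the following property. Suppose that $\|Y\|\le R$, and that $w_1,\dots,w_\ell\in\overline\D(0,R)$ satisfy $\prod_{j\ne i}|w_i-w_j|\ge\rho^\ell$ for all $i$. If $u_i$ are unit vectors with $\|(Y-w_i)u_i\|\le C_1^{-\ell}$, then $s_{\min}([u_1,\dots,u_\ell])\ge C_1^{-\ell}$.
\end{lemma}

\begin{proof}
Given $x\in\C^\ell$, choose $i$ with $|x_i|$ maximal and put $q(\zeta)=\prod_{j\ne i}(\zeta-w_j)$. Then $\|q(Y)\|\le(2R)^\ell$, and by telescoping $\|(q(Y)-q(w_j))u_j\|\le\ell(2R)^\ell C_1^{-\ell}$. Applying $q(Y)$ to $\sum_jx_ju_j$ gives
\[
(2R)^\ell\Big\|\sum_jx_ju_j\Big\|\ge|x_i|\big(\rho^\ell-\ell^2(2R)^\ell C_1^{-\ell}\big).
\]
This proves the claim if $C_1$ is large enough.
\end{proof}

We now prove the theorem in four steps.

\medskip
{\bf Step 1: The limit of $I_k(D)$.} By Theorem \ref{thm:ldp}, $I_k(D)$ exists and equals $\inf_{D^k}I$. It is non-decreasing in $k$ by definition. It is at most $\cS(\Omega)$, by Theorem \ref{thm:rate}(iii) if $\Omega$ is a hole and trivially otherwise.

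For the converse, fix $L>0$ and finitely many disjoint closed discs $\overline\D(w_i,r_i)\subset\Omega$, $1\le i\le n$. Let $K\subset\Omega$ be a compact connected set containing $\overline D$ and all the $w_i$. Let $M$ be a $k\times k$ matrix with eigenvalues in $D$ and $J(M)\le L$. We check the hypotheses of Lemma \ref{lem:prop} for $M$.

First, $\|M\|$ is bounded in terms of $L$. Let $u$ be a unit vector with $\|Mu\|=\|M\|$, let $b=\max_{a\in\supp\nu}|a|$, and put
\[
H=-\tfrac14Muu^*M^*+\tfrac12b^2uu^* .
\]
Since $\mathsf R_aMu=a\mathsf R_au-u$, we have $\mathsf R_aH\mathsf R_a^*\ge-\frac12uu^*$. Hence $L\ge-\log2+(\|M\|^2-2b^2)/(4\tau)$.

Second, $M-z$ has few small singular values. Choose $r>0$ with $\overline\D(z,2r)\subset\Omega$ for all $z\in K$. Then $\cS(\D(z,r))\ge c_0>0$ on $K$. Suppose that $M-z$ has $m$ singular values below $\delta$, and let the columns of $V$ be the corresponding right singular vectors. Lemma \ref{lem:stable}, with $M'=z\Id_m$, $H'=-r^2\Id_m$ and $\kappa=3/4$, gives $L\ge m(c_0-C\delta)$. For a fixed small $\delta$ we conclude that $m\le2L/c_0$.

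Lemma \ref{lem:prop} now provides unit vectors $u_i$ with $\|(M-w_i)u_i\|\le Ce^{-ck}$. Put $U=[u_1,\dots,u_n]$. For large $k$, Lemma \ref{lem:indep} gives $s_{\min}(U)\ge c$. Define
\[
V=U(U^*U)^{-1/2},\qquad M'=(U^*U)^{1/2}\diag(w_i)(U^*U)^{-1/2}.
\]
Then $\|MV-VM'\|\le Ce^{-ck}$. The matrix $M'$ has eigenvalues $w_i$, and both $M'$ and its resolvent on $\supp\nu$ are bounded.

Let $H'$ be given by Lemma \ref{lem:disc} for $M'$ and the discs $\D(w_i,r_i)$. It is bounded, because $H'>-Q_{M'}(a)$ for $a\in\supp\nu$ and $\Tr H'<0$. So the matrices $\Id+E_a$ of Lemma \ref{lem:stable} are positive and bounded. Their determinant $\prod_i(1-r_i^2/|a-w_i|^2)$ is bounded below on $\supp\nu$. Thus Lemma \ref{lem:stable} applies with $\kappa$ independent of $k$ and $M$, and \eqref{Fdisc} gives
\[
J(M)\ge\sum_i\cS(\D(w_i,r_i))-Ce^{-ck}.
\]
It follows that $\lim_kI_k(D)\ge\min\{L,\sum_i\cS(\D(w_i,r_i))\}$. By the Vitali covering theorem, countably many disjoint closed discs in $\Omega$ cover almost all of $\Omega$. The integrand in \eqref{S} is positive on $\Omega$, so the sum can be made to approach $\cS(\Omega)$. Letting $L\to\infty$ proves (i).

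\medskip
{\bf Step 2: A growing number of outliers.} Let $\Omega$ be a regular hole. By \eqref{ass}, $P_N\to P_{00}$ in $C^1$ near $\overline\Omega$. By the implicit function theorem, for large $N$ the set $\{P_N<1/\tau\}$ has a component $\Omega_N\supset\overline D$, bounded by disjoint analytic curves that converge to those of $\partial\Omega$. In particular,
\[
\frac1\pi\int_{\Omega_N}\Big(\frac1\tau-P_N\Big)\dd^2z\to\cS(\Omega).
\]
For $\bz\in D^k$, apply Lemma \ref{lem:hardy} to $(\nu_N,\Omega_N)$. In \eqref{K12} with $z=z_i$, we have $\|K_1\|\le1-c$, $\|K_2\|_2\le C$ and $\|M-z_i\|\le C$. So, for a small constant $c'$, every vector $y$ with
\[
\Big\|y^*\int\frac{\Sigma(a)}{a-z_i}\,\dd\nu_N(a)\Big\|\le c'\|y\|
\]
satisfies $\|y^*K_2\|\ge c\|y\|/2$. A subspace of such vectors has dimension at most $4\|K_2\|_2^2/c^2$. Hence the additional hypothesis of Proposition \ref{prop:lower} holds with a fixed $L$.

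If $D$ contains a disc of radius $r$, then $\int_{D^k}|\Delta|^2\ge\pi^kr^{k(k+1)}$. Also $k\log N\le k^2+\log^2N$. Proposition \ref{prop:lower} and \eqref{first} therefore give, uniformly for $1\le k\le N/\log N$,
\begin{equation}\label{lowerk}
\Prob(\cN(D)\ge k)\ge\exp\big\{-N\big(\cS(\Omega)+o(1)\big)-Ck^2\big\}.
\end{equation}
On the other hand, if $k_N\to\infty$, then $\limsup N^{-1}\log\Prob(\cN(D)\ge k_N)\le-I_k(D)$ for every fixed $k$. Together with (i), this proves the first assertion of (ii).

\medskip
{\bf Step 3: The resolvent in the hole.} Let $\Omega$ be any component of $\cO$, and let $K\subset\Omega$ be compact and connected with $K\supset\overline D$. We claim that for every $L>0$ there are $R,c,C>0$ and events $\mathcal A_N$, with $\Prob(\mathcal A_N^c)\le e^{-LN}$ for large $N$, on which
\begin{equation}\label{good}
\|X\|\le R,\qquad s_{\min}(X-w)\le Ce^{-c\,\cN(D)}\quad\text{for all }w\in K .
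\end{equation}

We use the following result of \cite[Section 3]{BC16}: for each $z\in\cO$ there is $\delta_z>0$ such that $s_{\min}(X-z)\ge3\delta_z$ with probability tending to $1$. By Mirsky's inequality, the function
\[
f(X)=\Big(\sum_j\big(3\delta_z-s_j(X-z)\big)_+^2\Big)^{1/2}
\]
is $1$-Lipschitz for $\|\cdot\|_2$, and its median is $0$ for large $N$. By Gaussian concentration, the probability that $X-z$ has more than $m$ singular values below $2\delta_z$ is at most $e^{-Nm\delta_z^2/\tau}$. Outside this event, $X-w$ has at most $m$ singular values below $\delta_z$ for all $w\in\D(z,\delta_z)$.

Cover $K$ by finitely many of these discs and take $m$ large. Gaussian concentration also gives $\Prob(\|X\|>R)\le e^{-(L+1)N}$ for large $R$. Now \eqref{good} follows from Lemma \ref{lem:prop}.

In the setting of (ii), enlarge the given compact set to such a $K$ and take $L=\cS(\Omega)+1$. By \eqref{lowerk}, $\Prob(\mathcal A_N^c\mid\cN(D)\ge k_N)\to0$. This proves the second assertion of (ii).

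\medskip
{\bf Step 4: The threshold $\sqrt N$.} Fix $L$, and let $\sqrt N\le k\le N$. With the constants of \eqref{good}, put $\eta=Ce^{-ck}$. Choose a circle in $D$ of radius $\rho\le1$, and let $C_1$ be given by Lemma \ref{lem:indep}, enlarging $R$ if necessary. Let $w_1,\dots,w_\ell$ be equally spaced on this circle, where $\ell=\lfloor\epsilon k\rfloor$, and $0<\epsilon<1$ satisfies $\epsilon\log C_1\le c/4$. Then $\prod_{j\ne i}|w_i-w_j|=\ell\rho^{\ell-1}\ge\rho^\ell$, and $N^2\eta\le C_1^{-\ell}$ for large $N$.

Let $e$ be a uniform unit vector in $\C^N$, independent of $X$. Choose unit vectors $u_i$ orthogonal to $(X-w_i)e^\perp$, as measurable functions of $e$ and the restriction $X|_{e^\perp}$. Then
\[
u_i^*(X-w_i)=\beta_ie^*,\qquad\beta_i=u_i^*(X-w_i)e .
\]
On $\mathcal A_N\cap\{\cN(D)\ge k\}$ there are unit vectors $x_i$, depending only on $X$, with $\|(X-w_i)x_i\|\le\eta$. Given $X$, with probability at least $1/2$ we have $|e^*x_i|\ge N^{-2}$ for all $i$. In that case $|\beta_i|\le N^2\eta$ for all $i$. Lemma \ref{lem:indep}, applied to $X^*$ and the points $\bar w_i$, then shows that $U=[u_1,\dots,u_\ell]$ satisfies $s_{\min}(U)\ge C_1^{-\ell}$. Consequently
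\[
\Prob\big(\mathcal A_N\cap\{\cN(D)\ge k\}\big)\le2\,\Prob\big(s_{\min}(U)\ge C_1^{-\ell},\ \max_i|\beta_i|\le N^2\eta\big).
\]
Given $e$ and $X|_{e^\perp}$, the matrix $U$ is fixed and $Xe$ is Gaussian with covariance $(\tau/N)\Id$. When $s_{\min}(U)\ge C_1^{-\ell}$, the vector $(\beta_i)$ thus has conditional density at most $(NC_1^{2\ell}/(\pi\tau))^\ell$. For large $N$ we conclude that
\[
\Prob(\cN(D)\ge k)\le e^{-LN}+2\big(N^5\eta^2C_1^{2\ell}/\tau\big)^\ell\le e^{-LN}+2e^{-ck\ell}.
\]
If $k=k_N$ and $k_N/\sqrt N\to\infty$, then $k\ell/N\to\infty$, so $\limsup N^{-1}\log\Prob(\cN(D)\ge k_N)\le-L$. (For $k_N>N$ the probability is zero.) Since $L$ is arbitrary, (iii) follows. \qed

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{BS} Berger, C.A., Shaw, B.I. Selfcommutators of multicyclic hyponormal operators are always trace class. Bull. Amer. Math. Soc. 79 (1973), 1193--1199.

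\bibitem{BC16} Bordenave, C., Capitaine, M. Outlier eigenvalues for deformed i.i.d. random matrices. Comm. Pure Appl. Math. 69 (2016), 2131--2194.

\bibitem{BPD} Bordenave, C., Caputo, P., Chafa\"{\i}, D. Spectrum of Markov generators on sparse random graphs. Comm. Pure Appl. Math. 67 (2014), 621--669.

\bibitem{BP} Bousseyroux, P., Potters, M. Phase transitions in non-Hermitian spherical integrals. arXiv:2609.20685.

\bibitem{BLO} Byun, S.-S., Lee, Y.-W., Oh, S. Upper tail large deviations for extremal eigenvalues of the real, complex and symplectic elliptic Ginibre matrices. arXiv:2603.16339.

\bibitem{CCEJ} Campbell, A., Cipolloni, G., Erd\H{o}s, L., Ji, H.C. On the spectral edge of non-Hermitian random matrices. arXiv:2404.17512.

\bibitem{CP} Carey, R.W., Pincus, J.D. Mosaics, principal functions, and mean motion in von Neumann algebras. Acta Math. 138 (1977), 153--218.

\bibitem{CEJ} Cipolloni, G., Erd\H{o}s, L., Ji, H.C. Non-Hermitian spectral universality at critical points. arXiv:2409.17030.

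\bibitem{Fy} Fyodorov, Y.V. Kac--Rice inspired approach to non-Hermitian random matrices. arXiv:2506.21058.

\bibitem{Gr} Grela, J. Diffusion method in random matrix theory. J. Phys. A 49 (2016), 015201.

\bibitem{GM} Guionnet, A., Ma\"{\i}da, M. A Fourier view on the $R$-transform and related asymptotics of spherical integrals. J. Funct. Anal. 222 (2005), 435--490.

\bibitem{GP} Gustafsson, B., Putinar, M. \emph{Hyponormal Quantization of Planar Domains}. Lecture Notes in Math. 2199, Springer, 2017.

\bibitem{Han} Han, Y. Large deviations of the spectral radius of iid subgaussian random matrices. arXiv:2610.05498.

\bibitem{HH} Helton, J.W., Howe, R.E. Integral operators: commutators, traces, index and homology. In: Lecture Notes in Math. 345, Springer, 1973, 141--209.

\bibitem{Kr} Krishnapur, M. Overcrowding estimates for zeroes of planar and hyperbolic Gaussian analytic functions. J. Stat. Phys. 124 (2006), 1399--1423.

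\bibitem{LZ22} Liu, D.-Z., Zhang, L. Phase transition of eigenvalues in deformed Ginibre ensembles. arXiv:2204.13171.

\bibitem{LZ23} Liu, D.-Z., Zhang, L. Critical edge statistics for deformed GinUEs. arXiv:2311.13227.

\bibitem{LZ24} Liu, D.-Z., Zhang, L. Repeated erfc statistics for deformed GinUEs. arXiv:2402.14362.

\bibitem{MO} Maltsev, A., Osman, M. Bulk universality for complex non-Hermitian matrices with independent and identically distributed entries. arXiv:2310.11429.

\bibitem{MP} Martin, M., Putinar, M. \emph{Lectures on Hyponormal Operators}. Birkh\"auser, Basel, 1989.

\bibitem{XZ} Xu, Y., Zeng, Q. Large deviations for the extremal eigenvalues of Ginibre ensembles. arXiv:2512.12711.

\bibitem{Ya} Yakubovich, D.V. Real separated algebraic curves, quadrature domains, Ahlfors type functions and operator theory. J. Funct. Anal. 236 (2006), 25--58.

\bibitem{Zh} Zhang, L. Bulk universality for deformed GinUEs. arXiv:2403.16120.

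\end{thebibliography}
\end{document}
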